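# Sharp Error Bounds for Shallow Real- and Tessarine-Valued ReLU Networks on Polynomial Targets with Heavy-Tailed Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Real- and tessarine-valued networks are both universal approximators, so comparing them requires quantitative bounds. We find the exact asymptotic constant in the least mean squared error of a real single hidden layer ReLU network with unrestricted weights. The target is any polynomial map, and the input density is continuous, positive, and has power-law tails of sufficiently high order. For Student inputs, we deduce that a split-ReLU tessarine network with one input improves on a real network with equally many parameters by an asymptotic factor between $81/256$ and $81$. Both ends are attained when the inputs have more than eight degrees of freedom. For the quadratic test function of Carniello, Vital, and Valle, we compute the real constant explicitly and prove that the factor exceeds $3.5$.*

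## 1. Introduction

A multilayer perceptron (MLP) with a single hidden layer can approximate any continuous function on a compact set [Cybenko 1989]. This property was extended to quaternion-valued networks in [Arena et al. 1997], to tessarine-valued networks (T-MLPs) in [Carniello et al. 2021], and to all non-degenerate algebras in [Vital et al. 2022, Valle et al. 2024]. These theorems do not say which model is more economical.

Two features of [Carniello et al. 2021] raise that question. Their proof switches off three of the four components of every hidden neuron, which looks wasteful. Yet in their experiment, adapted from [Arena et al. 1994], a T-MLP fits
$$f(t)=pt+tq+t^2 \tag{1}$$
much better than a real MLP. Can the waste always be avoided, and does the advantage survive against the best real network?

Orders of approximation cannot answer this, because with the rectified linear unit (ReLU) each model simulates the other with at most four times as many neurons. Counting linear pieces gives a lower bound of order $N^{-4}$ for the mean squared error (MSE) of $N$ neurons [Safran and Shamir 2017, Petersen and Voigtlaender 2018]. The optimal rates for function classes, real [Siegel and Xu 2024] or complex [Geuchen and Voigtlaender 2023], also leave the constants undetermined. Exact constants are classical for functions of one variable [McClure 1975, Burchard and Hale 1975]. We know of no earlier one for a shallow ReLU network whose target needs several directions.

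This paper determines the constant in every dimension, for polynomial targets and input densities with power-law tails. For quadratic targets and Student inputs, it is given by a weighted tensor rank, which we compute for the tessarine square. For Student inputs, we then answer both questions. The waste is unavoidable for some polynomial target when there are more than eight degrees of freedom. On (1), large optimal T-MLPs beat all real MLPs with as many parameters. Our sharp results do not cover compactly supported or exactly Gaussian inputs.

Section 2 fixes coordinates for the tessarines, and Section 3 collects the approximation tools. The main theorems are proved in Section 4 and applied to (1) in Section 5. Section 6 states what remains open.

## 2. Tessarines Algebra

The algebra $\mathbb T$ consists of the numbers $t=t_0+t_1\boldsymbol i+t_2\boldsymbol j+t_3\boldsymbol k$. Its product is commutative and associative, with $\boldsymbol i^2=-1$, $\boldsymbol j^2=1$, and $\boldsymbol k=\boldsymbol{ij}$. We identify $\mathbb T$ with Euclidean $\mathbb R^4$, and $\mathbb C$ with $\mathbb R+\mathbb R\boldsymbol i$.

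The idempotents $e_\pm=(1\pm\boldsymbol j)/2$ satisfy $e_+e_-=0$ and $\boldsymbol je_\pm=\pm e_\pm$. We have $t=\sqrt2\,(z_1e_++z_2e_-)$, where
$$z_1=\frac{(t_0+t_2)+(t_1+t_3)\boldsymbol i}{\sqrt2},\qquad z_2=\frac{(t_0-t_2)+(t_1-t_3)\boldsymbol i}{\sqrt2}. \tag{2}$$
The map $t\mapsto(z_1,z_2)$ is an isometry onto $\mathbb C^2$. In these coordinates, $t^2$ becomes $\sqrt2\,(z_1^2,z_2^2)$.

Each component of $yt$ is a linear form in $t$ whose coefficients are a signed permutation of $(y_0,y_1,y_2,y_3)$. In particular, the real part of $yt$ can be any linear form [Carniello et al. 2021, Lemma 1].

## 3. Basic Concepts on Approximation Theory

Throughout, $d\ge2$ and $\kappa>4$. The symbol $\asymp$ means that a ratio lies between two positive constants.

**Definition 1.** *A probability density $\rho$ on $\mathbb R^d$ has tails of order $\kappa$ if it is continuous and $\rho(x)\asymp(1+|x|)^{-d-\kappa}$.*

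The main example is the Student density with $\kappa$ degrees of freedom, proportional to $(1+|x|^2/\kappa)^{-(\kappa+d)/2}$. For a unit vector $w$, the marginal $\rho_w(s)=\int_{w\cdot x=s}\rho$ is continuous in $(w,s)$ and satisfies $\rho_w(s)\asymp(1+|s|)^{-1-\kappa}$.

Let $\phi(s)=\max\{0,s\}$, and let $\phi_{\mathbb T}$ apply $\phi$ to each component of a tessarine. We consider
$$\sum_{i=1}^N a_i\,\phi(w_i\cdot x+b_i)\qquad\text{and}\qquad\sum_{i=1}^M\alpha_i\,\phi_{\mathbb T}(y_it+\theta_i),$$
with arbitrary $a_i\in\mathbb R^m$, $w_i\in\mathbb R^d$, $b_i\in\mathbb R$, and $\alpha_i,y_i,\theta_i\in\mathbb T$. Let $E^{\mathbb R}_N(f)$ and $E^{\mathbb T}_M(f)$ be the infima of $\int|F-f|^2\rho$ over the networks $F$ of each kind.

For $f:\mathbb T\to\mathbb T$, we have
$$E^{\mathbb R}_{4M}(f)\le E^{\mathbb T}_M(f)\le E^{\mathbb R}_M(f). \tag{3}$$
The first inequality holds because a tessarine neuron is a sum of four real ones. The second is the construction of [Carniello et al. 2021]: sending the bias of a component to $-\infty$ *switches it off*, with convergence in $L^2(\rho)$.

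An affine map costs at most $2d+1$ neurons, so we add affine maps freely in asymptotic statements. We may then assume that $|w_i|=1$ and $y_i\ne0$.

**Definition 2.** *For a polynomial $g:\mathbb R\to\mathbb R^m$ and a unit vector $w$, put*
$$\mathcal J_w(g)=\int_{\mathbb R}|g''|^{2/5}\rho_w^{1/5}.$$
*For a polynomial $P:\mathbb R^d\to\mathbb R^m$, let $V(P)$ be the infimum of $\sum_j\mathcal J_{w_j}(g_j)$ over the finite families for which $P(x)-\sum_jg_j(w_j\cdot x)$ is affine.*

Note that $\mathcal J_w(g)<\infty$ exactly when $\deg g<\kappa/2$. Powers of linear forms span the polynomials of each degree. Hence $V$ is finite on polynomials of degree below $\kappa/2$, and it tends to zero with their coefficients. It is also subadditive.

Moreover, $V(P)>0$ unless $P$ is affine. Indeed, $\mathcal J_w(g)\ge c\int_{|x|<1}|g''(w\cdot x)|^{2/5}dx$ for a constant $c>0$, and so $V(P)\ge c\int_{|x|<1}\|\nabla^2P\|^{2/5}$.

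We use the following matrix inequality.

**Theorem 1** ([McCarthy 1967])**.** *For $0<r\le1$, the sum of the $r$th powers of the singular values of a complex matrix is a subadditive function of the matrix.*

The next two lemmas adapt the classical free-knot estimates [McClure 1975, Burchard and Hale 1975] to our setting.

**Lemma 1.** *Let $\deg g<\kappa/2$ and $\epsilon>0$. There are continuous piecewise affine functions $S_n$ with $n$ knots such that $\varepsilon_n=n^2(g-S_n)$ has the following properties:*

1. *$\limsup\int|\varepsilon_n|^2\rho_w\le\mathcal J_w(g)^5/720+\epsilon$.*
2. *All $|\varepsilon_n|$ are dominated by one continuous function in $L^2(\rho_w)$.*
3. *$\int_a^b\varepsilon_n\to0$ for all real $a<b$.*

*If $g$ and $\rho_w$ are even, so is $S_n$.*

*Proof.* Let $k=\max\{2,\deg g\}$ and $\beta=(\kappa-2k)/5$. For small $\delta>0$, let $\lambda$ be the probability density proportional to
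$$|g''|^{2/5}\rho_w^{1/5}+\delta(1+|s|)^{-1-\beta}.$$
Then $\lambda\asymp(1+|s|)^{-1-\beta}$. Place the knots $s_i$ at the quantiles $i/(n+1)$ of $\lambda$, and set
$$S_n(s_i)=g(s_i)-\frac{g''(s_i)}{12n^2\lambda(s_i)^2}.$$
Interpolate linearly, and extend by constants beyond the extreme knots. This construction preserves evenness.

Between consecutive knots, $1+|s|$ varies by a bounded factor, and the spacing is $\asymp1/(n\lambda(s))$. Thus $|\varepsilon_n(s)|\le C(1+|s|)^{k+2\beta}$ there. The same bound holds beyond the extreme knots, whose size is $\asymp n^{1/\beta}$. Since $2k+4\beta<\kappa$, property 2 follows.

Let $\vartheta\in[0,1]$ be the relative position of $s$ in its knot interval. Uniformly on compact sets,
$$\varepsilon_n(s)=\frac{g''(s)}{2\lambda(s)^2}\Big(\vartheta^2-\vartheta+\frac16\Big)+o(1).$$
The bracket has mean $0$ and mean square $1/180$. This proves property 3. Together with property 2, it gives
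$$\int|\varepsilon_n|^2\rho_w\to\frac1{720}\int|g''|^2\rho_w\lambda^{-4}\le\frac{\mathcal J_w(g)\,\big(\mathcal J_w(g)+O(\delta)\big)^4}{720}.\qquad\square$$

The errors in non-parallel directions $w,w'$ are *asymptotically orthogonal*:
$$\int\big\langle\varepsilon_n(w\cdot x),\varepsilon'_{n'}(w'\cdot x)\big\rangle\rho(x)\,dx\to0\qquad(n,n'\to\infty). \tag{4}$$
To see this, use property 2 to restrict $(w\cdot x,w'\cdot x)$ to a large square. Then approximate its joint density in $L^1$ by step functions on rectangles, and apply property 3.

**Lemma 2.** *Let $B$ be an open cube, $G\in C^2(B,\mathbb R^m)$, and $v,e$ unit vectors with $\langle\partial_v^2G,e\rangle\ge c\ge0$ on $B$. Let $F$ be a real network with hyperplanes $H_i=\{w_i\cdot x+b_i=0\}$. Then*
$$\int_B|F-G|^2\ge\frac{c^2|B|^5}{720A^4},\qquad A=A_0+\sum_i|v\cdot w_i|\operatorname{area}(H_i\cap B),$$
*where $A_0$ is the area of the projection of $B$ onto $v^\perp$.*

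*Proof.* Consider a segment of length $h$, parallel to $v$, on which $F$ is affine. There, $u=\langle G-F,e\rangle$ satisfies $u''\ge c$. For $\xi(s)=s^2(h-s)^2$, we have
$$\int u\xi''=\int u''\xi\ge\frac{ch^5}{30}\qquad\text{and}\qquad\int(\xi'')^2=\frac{4h^5}5.$$
The Cauchy–Schwarz inequality gives
$$\int_0^hu^2\ge c^2h^5/720. \tag{5}$$

The hyperplanes cut each chord of $B$ parallel to $v$ into such segments. Integrated over $v^\perp$, their total length is $|B|$ and their number is at most $A$. By Hölder's inequality, the integral of $\sum h^5$ is at least $|B|^5/A^4$. $\square$

## 4. Sharp Approximation Theorems for Real- and Tessarine-Valued Neural Networks

Fix a density $\rho$ with tails of order $\kappa$ and a polynomial $P$ of degree below $\kappa/2$. The difficulty in a lower bound is that neurons with different directions and huge weights may cancel. We separate them with Fourier multipliers.

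The fact that a neuron's spectrum lies on a line is used in [Eldan and Shamir 2016] and, in Radon form, in [Ongie et al. 2020]. Splitting the energy of a sequence by direction is the idea behind H-measures [Tartar 1990].

Let $N$ run through an infinite set of integers. Let $F_N$ be a real network with $N$ neurons plus an affine map, and assume that
$$u_N=N^2(F_N-P)\quad\text{satisfies}\quad\int|u_N|^2\rho\to L<\infty. \tag{6}$$
For a smooth, real, even function $\chi$ on the unit sphere, put
$$F_N^\chi(x)=\sum_i\chi(w_i)\,a_i\,\phi(w_i\cdot x+b_i).$$
Let $T_\chi$ be the Fourier multiplier on $L^2(\mathbb R^d)$ whose symbol is the homogeneous extension of $\chi$ of degree zero. Let $D\ge3$ be the least integer with $2D>\kappa$.

**Lemma 3.** *There are polynomials $p_N^\chi$ of degree below $D$ with the following property. For any open cubes $B',B$ with $\overline{B'}\subset B$, the function*
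$$G=F_N^\chi-N^{-2}T_\chi(1_Bu_N)$$
*has a $C^2$ representative on $B'$, and $\|G-p_N^\chi\|_{C^2(B')}=O(N^{-2})$. The implied constant may depend on $\chi$, $B$, and $B'$.*

*Proof.* Away from the origin, the kernel $\Omega$ of $T_\chi$ is smooth and homogeneous of degree $-d$ [Hörmander 1990, Theorems 7.1.16 and 7.1.18]. Take $\xi\in C_c^\infty(B')$ and a multi-index $\gamma$ with $|\gamma|=D$. The bounded function $\tilde\xi=T_\chi\partial^\gamma\xi$ equals $\partial^\gamma\Omega*\xi$ outside $B$, so it is $O(|x|^{-d-D})$.

On the line $\mathbb Rw$, the Fourier transform of $\tilde\xi$ is $\chi(w)$ times that of $\partial^\gamma\xi$. The same relation therefore holds between their marginals in the direction $w$. Hence
$$\int g(w\cdot x)\,\tilde\xi\,dx=\chi(w)\int g(w\cdot x)\,\partial^\gamma\xi\,dx$$
for every continuous $g$ with $g(s)=O(|s|^{D-1})$. In particular, $\tilde\xi$ annihilates all polynomials of degree below $D$. Applying the identity to each neuron gives
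$$N^2\int F_N^\chi\,\partial^\gamma\xi=\int u_N\,\tilde\xi.$$

Since $T_\chi$ is self-adjoint, it follows that
$$N^2\int G\,\partial^\gamma\xi=\int_{B^c}u_N\,\tilde\xi=\int\xi(y)\Big[\int_{B^c}u_N(x)\,\partial^\gamma\Omega(x-y)\,dx\Big]dy.$$
We have $\int(1+|x|)^{-2d-2D}/\rho<\infty$. By Cauchy–Schwarz and (6), the bracket is bounded uniformly in $N$ and $y\in B'$.

Thus all weak derivatives of $G$ of order $D$ are $O(N^{-2})$ in $L^\infty(B')$. By Taylor's theorem, $G$ lies within $O(N^{-2})$, in $C^2(B')$, of a polynomial $p_N^\chi$ of degree below $D$. In particular,
$$\|F_N^\chi-p_N^\chi\|_{L^2(B')}=O(N^{-2}). \tag{7}$$

Finally, compare any two pairs of cubes with a third pair whose inner cube contains both. By (7), their polynomials differ by $O(N^{-2})$ in any norm. So one choice of $p_N^\chi$ serves all pairs. $\square$

Let $\sigma_N=\frac1N\sum_i\delta_{\pm w_i}$ be the distribution of the neurons' directions, a probability measure on projective space. The next lemma shows that only the atoms of its limit contribute.

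**Lemma 4.** *Assume (6) and that $\sigma_N\to\sigma$ weakly. Let $\pm v_j$ be the atoms of $\sigma$, with masses $m_j$. There are polynomials $g_j$ of degree below $\kappa/2$ such that*
$$P(x)=\sum_jg_j(v_j\cdot x)\qquad\text{and}\qquad\sum_j\frac{\mathcal J_{v_j}(g_j)^5}{720\,m_j^4}\le L. \tag{8}$$
*The first identity holds modulo affine maps, and its series converges absolutely in that sense.*

*Proof.* Let $\Pi$ be the finite-dimensional space of polynomial maps of degree below $D$, modulo affine maps.

*Step 1: a curvature bound.* Take $B=(-2,2)^d$ and $B'=(-1,1)^d$, and write $\|\cdot\|$ for the supremum norm on $B'$. We claim that, for every unit vector $v$,
$$\limsup_N\|\partial_v^2p_N^\chi\|\le C\max|\chi|\Big(\int_{\operatorname{supp}\chi}|v\cdot w|\,d\sigma(w)\Big)^2, \tag{9}$$
with $C$ independent of $\chi$ and $v$.

Put $K_N=\|\partial_v^2p_N^\chi\|$. Norms on polynomials of bounded degree are equivalent, so the gradient of $\partial_v^2p_N^\chi$ is at most $CK_N$ on $B'$. Hence $\langle\partial_v^2p_N^\chi,e\rangle\ge K_N/2$ for some unit vector $e$ on a subcube of $B'$ of fixed size.

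Apply Lemma 2 on this subcube to $F_N^\chi$ and $G$, with $c=K_N/2-O(N^{-2})$ whenever this is positive. We have
$$A\le C\Big(1+N\int_{\operatorname{supp}\chi}|v\cdot w|\,d\sigma_N\Big),\qquad\int_{B'}|F_N^\chi-G|^2\le CN^{-4}\max|\chi|^2,$$
the second by Plancherel's theorem. Since $\operatorname{supp}\chi$ is closed, weak convergence gives (9).

*Step 2: the decomposition.* Fix a free ultrafilter on the set of indices $N$. By (9), $p_N^\chi$ is bounded in $\Pi$, so it has a limit $p^\chi$ along the ultrafilter. By (7), the map $\chi\mapsto p^\chi$ is linear and $p^1=P$.

By (9) and the Riesz representation theorem, $p^\chi=\int\chi\,d\mu$ for a finite $\Pi$-valued measure $\mu$ on projective space. Shrinking the support of $\chi$ to a closed set $S$, with $\chi=1$ on $S$ and $0\le\chi\le1$, yields
$$\|\partial_v^2\mu(S)\|\le C\Big(\int_S|v\cdot w|\,d\sigma\Big)^2. \tag{10}$$
By regularity, (10) holds for all Borel sets.

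In particular, $\|\mu(S)\|_\Pi\le C\sigma(S)^2$. As in [Lions 1985], this forces concentration on atoms. The complement of the atoms splits into $n$ sets of $\sigma$-mass at most $1/n$, so its $\mu$-measure has norm at most $C/n$ for every $n$. Therefore $P=\sum_j\mu(\{v_j\})$, with absolute convergence.

By (10), the Hessian $\mathcal H$ of $\mu(\{v_j\})$ at any point of $B'$ satisfies $|\mathcal H(v,v)|\le C(v\cdot v_j)^2$ for all $v$. Insert $v+\tau v_j$ with $v\perp v_j$ and let $\tau\to0$. This gives $\mathcal H(v,v)=\mathcal H(v,v_j)=0$. Hence $\mu(\{v_j\})=g_j(v_j\cdot x)$ in $\Pi$ for some polynomial $g_j$.

*Step 3: the sharp inequality.* Fix finitely many atoms. Fix also finitely many disjoint open cubes $B$, each with a smaller concentric cube $B'$. Define
$$c_{jB}=\max_{|e|\le1}\inf_{x\in B}\langle g_j''(v_j\cdot x),e\rangle,\qquad\rho_B=\inf_B\rho,\qquad\psi_{jB}=\inf_{x\in B}\frac{\rho(x)}{\rho_{v_j}(v_j\cdot x)}.$$

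Let $0<\epsilon<1$. Choose smooth functions $0\le\chi_j\le1$ with $\chi_j(v_j)=1$ and disjoint supports. As the supports shrink, $p^{\chi_j}\to g_j(v_j\cdot x)$ in $\Pi$. We can therefore take them so small that the following hold.

- (a) For a set of $N$ in the ultrafilter, Lemma 2 applies on each $B'$ with $c_{jB}>0$. It applies to $F_N^{\chi_j}$ and the function $G$ of Lemma 3, with $v=v_j$ and $c=(1-\epsilon)c_{jB}$.
- (b) $\rho_w(w\cdot x)\le(1+\epsilon)\rho_{v_j}(v_j\cdot x)$ for $w\in\operatorname{supp}\chi_j$ and $x$ in the cubes.
- (c) $\sigma(\operatorname{supp}\chi_j)\le(1+\epsilon)m_j$.

Put $E_{jB}=\int|T_{\chi_j}(1_Bu_N)|^2$, and let $A_{jB}$ be the number $A$ of Lemma 2. By (a),
$$(1-\epsilon)^2c_{jB}^2|B'|^5\le720\,E_{jB}\,(A_{jB}/N)^4. \tag{11}$$
Since $\sum_j\chi_j^2\le1$, Plancherel's theorem gives
$$\sum_{j,B}\rho_BE_{jB}\le\sum_B\rho_B\int_B|u_N|^2\le L+o(1). \tag{12}$$

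Consider a hyperplane $H=\{w\cdot x=s\}$ with $w\in\operatorname{supp}\chi_j$. By (b),
$$\sum_B\psi_{jB}\operatorname{area}(H\cap B)\le\frac{1+\epsilon}{\rho_w(s)}\int_H\rho=1+\epsilon.$$
Summing over the neurons of $F_N^{\chi_j}$ and using (c), we get
$$\sum_B\psi_{jB}A_{jB}/N\le(1+\epsilon)^2m_j+o(1). \tag{13}$$

Let $Z_j=\sum_B|B'|\,c_{jB}^{2/5}\rho_B^{1/5}\psi_{jB}^{4/5}$. Inequality (11) and Hölder's inequality yield
$$(1-\epsilon)^2Z_j^5\le720\Big(\sum_B\rho_BE_{jB}\Big)\Big(\sum_B\psi_{jB}A_{jB}/N\Big)^4.$$
Combine this with (12) and (13), pass to the limit in $N$, and let $\epsilon\to0$. We obtain $\sum_jZ_j^5/(720m_j^4)\le L$.

Now let each $B'$ increase to $B$, and let the cubes form ever finer grids of ever larger boxes. Then $Z_j$ tends to
$$\int|g_j''(v_j\cdot x)|^{2/5}\rho_{v_j}(v_j\cdot x)^{-4/5}\rho(x)\,dx=\mathcal J_{v_j}(g_j).$$
The finite set of atoms was arbitrary, so (8) follows. Each $\mathcal J_{v_j}(g_j)$ is then finite, and thus $\deg g_j<\kappa/2$. $\square$

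We can now prove the first main result.

**Theorem 2.** *Let $\rho$ have tails of order $\kappa>4$, and let $P:\mathbb R^d\to\mathbb R^m$ be a polynomial of degree below $\kappa/2$. Then*
$$\lim_{N\to\infty}N^4E_N^{\mathbb R}(P)=\frac{V(P)^5}{720}.$$

*Proof.* Take a decomposition of finite cost as in Definition 2. Merging parallel terms does not increase the cost, so assume that the directions are non-parallel and that no $g_j$ is affine. Approximate each $g_j$ by Lemma 1, dividing the $N$ knots in proportion to $\mathcal J_{w_j}(g_j)$. By (4),
$$\limsup N^4E_N^{\mathbb R}(P)\le\frac1{720}\Big(\sum_j\mathcal J_{w_j}(g_j)\Big)^5.$$
Taking the infimum proves the upper bound.

Conversely, choose networks satisfying (6) with $L=\liminf N^4E_N^{\mathbb R}(P)$, along a subsequence on which $\sigma_N$ converges. Since $\sum m_j\le1$, Lemma 4 and Hölder's inequality give $\sum_j\mathcal J_{v_j}(g_j)\le(720L)^{1/5}$. The tails of the series for $P$ in (8) tend to zero, and hence so does $V$ on these tails. By subadditivity, $V(P)\le(720L)^{1/5}$. $\square$

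For a homogeneous quadratic map $Q:\mathbb R^d\to\mathbb R^m$, define
$$\nu(Q)=\inf\Big\{\sum_j|c_j|^{2/5}:\ Q(x)=\sum_jc_j(w_j\cdot x)^2,\ c_j\in\mathbb R^m,\ |w_j|=1\Big\},$$
where the sums are finite. A rotation-invariant density has a single marginal $\rho_1$, and we write $\Lambda=\big(\int\rho_1^{1/5}\big)^5$.

**Corollary 1.** *For Student inputs with $\kappa>4$ and $P=Q+\text{affine}$,*
$$\lim N^4E_N^{\mathbb R}(P)=\frac{\Lambda\,\nu(Q)^5}{180}.$$

*Proof.* Quadratic choices of $g_j$ give $V(P)\le2^{2/5}\Lambda^{1/5}\nu(Q)$.

For the converse, put $\kappa'=(2\kappa-3)/5>0$, and let $\tilde\rho$ be the density proportional to $(1+|x|^2/\kappa)^{-(\kappa'+d)/2}$. All its marginals equal $(\rho_1/\Lambda)^{1/5}$. Any decomposition of $P$ therefore satisfies
$$\sum_j\mathcal J_{w_j}(g_j)=\Lambda^{1/5}\int\sum_j|g_j''(w_j\cdot x)|^{2/5}\,\tilde\rho(x)\,dx.$$
For each $x$, differentiating the decomposition twice gives $Q(v)=\frac12\sum_jg_j''(w_j\cdot x)(w_j\cdot v)^2$. So the sum under the integral is at least $2^{2/5}\nu(Q)$. $\square$

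Multiplying two tessarines takes six real multiplications [Winograd 1977]. Part (c) below is a metric counterpart of that fact for squaring. Its block matrix is in the spirit of [Strassen 1983].

**Lemma 5.**

- *(a) If $Q(x)=x^T\!Ax$ and the symmetric matrix $A$ has eigenvalues $\lambda_l$, then $\nu(Q)=\sum_l|\lambda_l|^{2/5}$.*
- *(b) The split square $t_0^2+t_1^2\boldsymbol i+t_2^2\boldsymbol j+t_3^2\boldsymbol k$ has $\nu=4$.*
- *(c) The tessarine square $t^2$ has $\nu=6(4\sqrt2/3)^{2/5}$, that is, $\nu^5=27648$.*

*Proof.* (a) Apply Theorem 1 to $A=\sum c_jw_jw_j^T$. The spectral decomposition gives equality.

(b) Clearly $\nu\le4$. Differentiating a decomposition at $\tau\in\{\pm1\}^4$ gives $\sum_j(w_j\cdot\tau)c_jw_j^T=\operatorname{diag}\tau$. By Theorem 1, $\sum_j|c_j|^{2/5}|w_j\cdot\tau|^{2/5}\ge4$. Average over $\tau$. The mean of $(w_j\cdot\tau)^2$ is $1$, so the mean of $|w_j\cdot\tau|^{2/5}$ is at most $1$.

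(c) By (2), it suffices to show that $\nu=6(4/3)^{2/5}$ for $Q(z)=(z_1^2,z_2^2)$ on $\mathbb C^2$. The upper bound follows by applying, in each coordinate, the identity
$$z^2=\frac43\sum_{l=0}^2\eta^{2l}\big(\operatorname{Re}(\eta^{-l}z)\big)^2,\qquad\eta=e^{\boldsymbol i\pi/3}.$$

Conversely, let $Q(z)=\sum_jc_j\big(\operatorname{Re}(\bar\omega_j^Tz)\big)^2$ with $c_j,\omega_j\in\mathbb C^2$ and $|\omega_j|=1$. Comparing coefficients in $z$ and $\bar z$ gives, for $l,a,b\in\{1,2\}$,
$$\sum_jc_{jl}\bar\omega_{ja}\bar\omega_{jb}=4\delta_{la}\delta_{lb},\qquad\sum_jc_{jl}\bar\omega_{ja}\omega_{jb}=\sum_jc_{jl}\omega_{ja}\omega_{jb}=0. \tag{14}$$

Fix $\tau=\pm1$. Put $h_j=\omega_{j1}+\tau\omega_{j2}$, and choose $\zeta_j$ with $|\zeta_j|=1$ and $\zeta_jh_j=\bar h_j$. Consider the column vectors in $\mathbb C^6$
$$X_j=(c_j,\ \bar c_j,\ \zeta_jc_j),\qquad Y_j=(\bar h_j\bar\omega_j,\ h_j\omega_j,\ h_j\bar\omega_j).$$
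With $\Delta=\operatorname{diag}(1,\tau)$, the identities (14) and their conjugates give
$$\sum_jX_jY_j^T=\begin{pmatrix}4\Delta&0&0\\0&4\Delta&0\\ *&*&4\Delta\end{pmatrix}.$$

The six singular values of this matrix have product $4^6$, and $|X_j||Y_j|=3|c_j||h_j|$. Theorem 1 and the inequality of arithmetic and geometric means yield
$$\sum_j(3|c_j||h_j|)^{2/5}\ge6\cdot4^{2/5}.$$
The mean of $|h_j|^2$ over $\tau=\pm1$ is $1$. Averaging as in (b) gives $\sum_j|c_j|^{2/5}\ge6(4/3)^{2/5}$. $\square$

For maps $\mathbb T\to\mathbb T$, a real neuron has $9$ real parameters and a tessarine neuron has $12$. The *gain* of the tessarine model at equal parameter count is therefore
$$\Gamma_M(f)=E^{\mathbb R}_{\lfloor4M/3\rfloor}(f)\,\big/\,E_M^{\mathbb T}(f).$$

**Theorem 3.** *Let the input have the Student density on $\mathbb T$ with $\kappa>4$.*

*(a) Every non-affine polynomial map $f:\mathbb T\to\mathbb T$ of degree below $\kappa/2$ in the four real coordinates satisfies*
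$$\frac{81}{256}\le\liminf\Gamma_M(f)\le\limsup\Gamma_M(f)\le81.$$

*(b) For the split square, $\Gamma_M\to81$.*

*(c) If $\kappa>8$, some $f$ as in (a) satisfies $E_M^{\mathbb T}(f)/E_M^{\mathbb R}(f)\to1$, and hence $\Gamma_M(f)\to81/256$.*

*(d) For the function (1), with any $p,q\in\mathbb T$,*
$$\lim N^4E_N^{\mathbb R}(f)=\frac{768}5\Lambda,\qquad\limsup M^4E_M^{\mathbb T}(f)\le\frac4{45}\big(1+2^{4/5}\big)^5\Lambda.$$
*Consequently, $\liminf\Gamma_M(f)>3.53$.*

*Proof.* Part (a) follows from (3), Theorem 2, and $V(f)>0$.

Below, $S_n$ is the function of Lemma 1 for $g(s)=s^2$. Its squared error is asymptotically at most $(\Lambda/180+\epsilon)n^{-4}$, and we let $\epsilon\to0$ at the end of each construction.

(b) Take $y_i=1$, real $\alpha_i$, and biases with four equal components. Up to an affine map, $M$ such neurons apply $S_M$ to every component. Hence $\limsup M^4E_M^{\mathbb T}\le4\Lambda/180$. By Corollary 1 and Lemma 5(b), this number equals $\lim M^4E_{4M}^{\mathbb R}$. The first inequality in (3) is thus asymptotically an equality.

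(c) Let $k\ge4$ be the largest integer below $\kappa/2$. The functional $\mathcal J=\mathcal J_w$ does not depend on $w$. On monic real polynomials $g$ of degree $k$, it is continuous and tends to infinity with the lower coefficients of $g''$. So it attains a minimum $\mathcal J_*>0$ at some $g_*$. Put $f(t)=g_*(t_0)$. By (3) and Theorem 2,
$$\limsup M^4E_M^{\mathbb T}(f)\le\lim M^4E_M^{\mathbb R}(f)\le\mathcal J_*^5/720. \tag{15}$$

Take T-MLPs realizing $\liminf M^4E_M^{\mathbb T}(f)$, and regard them as real networks with $N=4M$. Pass to a subsequence on which Lemma 4 applies. The four unit normals of a neuron with weight $y$ have real coordinates $y_l/|y|$, for $l=0,\dots,3$, whose squares sum to $1$. Thus $\int w_0^2\,d\sigma=1/4$, and
$$\sum_jm_jv_{j0}^2\le1/4.$$

Let $c_j$ be the coefficient of $s^k$ in the real component of $g_j$. Since $\deg g_j\le k$, we have $\mathcal J(g_j)\ge|c_j|^{2/5}\mathcal J_*$. Comparing the coefficients of $t_0^k$ in (8) gives $\sum_jc_jv_{j0}^k=1$. By Cauchy–Schwarz and $k\ge4$,
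$$1\le\Big(\sum_j\frac{c_j^2}{m_j^4}\Big)\sum_j(m_jv_{j0}^2)^4\le4^{-4}\sum_j\frac{c_j^2}{m_j^4}.$$
Now (8) yields $L\ge4^4\mathcal J_*^5/720$. Hence $\liminf M^4E_M^{\mathbb T}(f)\ge\mathcal J_*^5/720$, which matches (15).

(d) The real limit follows from Corollary 1 and Lemma 5(c).

For the tessarine network, write $z=u+v\boldsymbol i$ and $r=(u-v)/\sqrt2$. Then
$$z^2=(1+\boldsymbol i)(u^2+\boldsymbol iv^2)-2\boldsymbol i\,r^2. \tag{16}$$
Use (16) for both terms of $t^2=2z_1^2e_++2z_2^2e_-$. Replace the three real squares by $S_{n_1}$ for $z_1$, and by $S_{n_2}$ for $z_2$, with $n_1$ even. The forms $u,v,r$ have unit norm and are pairwise non-parallel. By (2) and (4), the MSE is asymptotically at most
$$2\,(2+2+4)\Big(\frac\Lambda{180}+\epsilon\Big)\big(n_1^{-4}+n_2^{-4}\big). \tag{17}$$

We count the neurons for $z=z_1$ first. Since $S_{n_1}$ is even, it is an affine function plus $n_1/2$ multiples of pairs $\Phi_b(s)=\phi(s-b)+\phi(s+b)$. The zero divisor $y=\sqrt2e_+$ gives $yt=u+v\boldsymbol i+u\boldsymbol j+v\boldsymbol k$, and so
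$$e_+\,\phi_{\mathbb T}(yt-b-b\boldsymbol i+b\boldsymbol j+b\boldsymbol k)=e_+\big(\Phi_b(u)+\boldsymbol i\,\Phi_b(v)\big).$$
With $y=(1+\boldsymbol i)e_+$ and the $\boldsymbol i$ and $\boldsymbol k$ components switched off, one neuron gives $e_+\Phi_b(r)$. The $z_1$ part therefore takes $n_1$ neurons.

For $z=z_2$, take $y=\sqrt2e_-$ and switch off the $\boldsymbol j$ and $\boldsymbol k$ components. One neuron then gives $e_-\big(\phi(u-b)+\boldsymbol i\,\phi(v-b)\big)$. One more gives $e_-\phi(r-b)$. This part takes $2n_2$ neurons.

Thus $M=n_1+2n_2+O(1)$. Choosing $n_2\sim2^{-1/5}n_1$ in (17) proves the stated bound. Finally,
$$\liminf\Gamma_M(f)\ge\frac{(768/5)(3/4)^4}{(4/45)(1+2^{4/5})^5}=\frac{2187}{4(1+2^{4/5})^5}>3.53.\qquad\square$$

The gain in (d) persists for nearly Gaussian inputs. Let $\rho$ mix the standard Gaussian, with weight $1-\delta$, and a Student density with $\kappa>4$, with weight $\delta>0$. This density satisfies Definition 1, and its constant $\Lambda$ tends to $\Lambda_\infty=100\sqrt5\,\pi^2$ as $\delta\to0$.

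The construction in (d) applies to $\rho$ because it is rotation invariant. For the real network, bound $\rho_1$ below by its Gaussian part, and repeat the proof of Corollary 1 with $\tilde\rho$ the Gaussian of variance $5$. The real limit is then at least $(768/5)(1-\delta)\Lambda_\infty$. Hence $\liminf\Gamma_M(f)>3.5$ for all sufficiently small $\delta>0$.

## 5. Numerical Example

Take Student inputs with $\kappa=9$. Then $\rho_1(s)=\frac{128}{105\pi}(1+s^2/9)^{-5}$ and $\Lambda=10368\pi^4/35$. Table 1 compares the two models. Its entries come from Section 4 and involve no training.

**Table 1. Asymptotic value of $M^4\cdot\mathrm{MSE}/\Lambda$ for the best networks with $12M$ real parameters.**

| Target | Real MLP | T-MLP | Gain |
|---|---|---|---|
| $pt+tq+t^2$ | $48.6$ | between $0.6$ and $13.76$ | between $3.53$ and $81$ |
| Split square | $1.8$ | $1/45$ | $81$ |

The experiment of [Carniello et al. 2021] samples its inputs uniformly from $[-1,1]^4$. Theorem 2 does not apply there, but the elementary bound (5) does.

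Along a line in the $t_0$ direction, the real part of (1) has second derivative $2$, and a T-MLP has at most $4M+1$ affine pieces. The MSE of the real part over the cube is therefore at least
$$\frac4{45(4M+1)^4}.$$
For the two hidden neurons of that experiment, this exceeds $1.35\times10^{-5}$. The sample error reported for the real part, $2.7\times10^{-7}$, is fifty times smaller. No network with that architecture attains it as an error over the whole cube.

## 6. Concluding Remarks

For polynomial targets and densities with power-law tails, we showed that an asymptotically optimal shallow ReLU network can be built from one-dimensional splines along fixed directions. Neither large weights nor cancellation between directions improves the constant.

For Student inputs with more than eight degrees of freedom, this determines both extremes of the comparison between the two models. A tessarine neuron can be worth four real neurons. It can also be worth only one, so the component-discarding construction of [Carniello et al. 2021] cannot be asymptotically improved in general. On their test function, the tessarine network has a proven advantage.

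Two questions remain open. The first is the exact tessarine constant for (1), for which we have only the bounds in Table 1. The second is whether Theorem 2 extends to Gaussian or compactly supported densities, since Lemma 3 uses the lower bound on the tails.

## References

[Arena et al. 1994] Arena, P., Fortuna, L., Occhipinti, L., and Xibilia, M. G. (1994). Neural networks for quaternion-valued function approximation. *IEEE International Symposium on Circuits and Systems*, 6:307–310.

[Arena et al. 1997] Arena, P., Fortuna, L., Muscato, G., and Xibilia, M. G. (1997). Multilayer perceptrons to approximate quaternion valued functions. *Neural Networks*, 10(2):335–342.

[Burchard and Hale 1975] Burchard, H. G. and Hale, D. F. (1975). Piecewise polynomial approximation on optimal meshes. *Journal of Approximation Theory*, 14:128–147.

[Carniello et al. 2021] Carniello, R. A. F., Vital, W. L., and Valle, M. E. (2021). Universal approximation theorem for tessarine-valued neural networks. *Anais do ENIAC*. DOI 10.5753/eniac.2021.18256.

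[Cybenko 1989] Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2(4):303–314.

[Eldan and Shamir 2016] Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. *Conference on Learning Theory*.

[Geuchen and Voigtlaender 2023] Geuchen, P. and Voigtlaender, F. (2023). Optimal approximation using complex-valued neural networks. arXiv:2303.16813.

[Hörmander 1990] Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition.

[Lions 1985] Lions, P.-L. (1985). The concentration-compactness principle in the calculus of variations. The limit case, part 1. *Revista Matemática Iberoamericana*, 1(1):145–201.

[McCarthy 1967] McCarthy, C. A. (1967). $c_p$. *Israel Journal of Mathematics*, 5:249–271.

[McClure 1975] McClure, D. E. (1975). Nonlinear segmented function approximation and analysis of line patterns. *Quarterly of Applied Mathematics*, 33:1–37.

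[Ongie et al. 2020] Ongie, G., Willett, R., Soudry, D., and Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: The multivariate case. *International Conference on Learning Representations*.

[Petersen and Voigtlaender 2018] Petersen, P. and Voigtlaender, F. (2018). Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108:296–330.

[Safran and Shamir 2017] Safran, I. and Shamir, O. (2017). Depth-width tradeoffs in approximating natural functions with neural networks. *International Conference on Machine Learning*.

[Siegel and Xu 2024] Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24:481–537.

[Strassen 1983] Strassen, V. (1983). Rank and optimal computation of generic tensors. *Linear Algebra and its Applications*, 52/53:645–685.

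[Tartar 1990] Tartar, L. (1990). H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. *Proceedings of the Royal Society of Edinburgh A*, 115:193–230.

[Valle et al. 2024] Valle, M. E., Vital, W. L., and Vieira, G. (2024). Universal approximation theorem for vector- and hypercomplex-valued neural networks. arXiv:2401.02277.

[Vital et al. 2022] Vital, W. L., Vieira, G., and Valle, M. E. (2022). Extending the universal approximation theorem for a broad class of hypercomplex-valued neural networks. arXiv:2209.02456.

[Winograd 1977] Winograd, S. (1977). Some bilinear forms whose multiplicative complexity depends on the field of constants. *Mathematical Systems Theory*, 10:169–180.
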